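# Strictly Topology Preserving Segmentation in Three Dimensions: A Local Linear-Time Loss with an Isotopy Guarantee and a Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Topograph loss of Lux et al. vanishes, the four inclusions relating a prediction, its ground truth, their intersection and their union are deformation retractions. This guarantee concerns 2D images at one threshold, and the rule behind it fails in 3D. We construct a loss $\mathcal L_k$, with a scale parameter $k$, that gives a stronger guarantee in both 2D and 3D. If it vanishes, the four sets are ambient isotopic, and the four deformation retractions can be chosen to move points by only $O(k)$. Conversely, the loss vanishes whenever the error regions can be retracted to both of their sides along tracks that are short compared with $k$. No regularity of the ground truth is assumed. For fixed $k$, the loss is computable in time linear in the number of voxels, even for all thresholds at once. In 2D, our theorem implies the Topograph guarantee and its converse.

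## 1 Introduction

Vessels, airways and neurons are imaged in three dimensions, and a few wrong voxels can change their topology. A topological loss should therefore certify a correct shape when it vanishes, tolerate harmless boundary errors, and be cheap to evaluate.

For 2D images, Lux et al. (2025) achieve this with a graph whose nodes are the connected regions in the overlay of prediction and ground truth. They call a misclassified region regular if it has exactly one true positive and exactly one true negative neighbor. Their main result, Proposition 2.1 of that paper, states that if all misclassified regions are regular, then the inclusions of the intersection into both foregrounds, and of both foregrounds into the union, are deformation retractions. They leave open the extensions to 3D and to all thresholds. Berger et al. (2026) still describe the method as applicable only in 2D. Indeed, a 3D error region can be knotted, and neither neighbor counts nor homology detect this (Section 3).

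We replace uniqueness of neighbors by uniqueness of short paths. From each point of an error region, there should be essentially one short way to the true positives and one to the true negatives.

**Our contribution.** For 2D and 3D images, we define a loss that

1. guarantees the four deformation retractions, with an explicit bound on how far they move points, and also guarantees ambient isotopy (Theorem 2.2(a));
2. satisfies a quantitative converse, and vanishes at some scale exactly when all error regions are products (Theorem 2.2(b), (c));
3. recovers the result of Lux et al. in 2D as an equivalence (Theorem 2.2(d));
4. takes $O(n)$ time on $n$ voxels at any fixed scale, for one threshold or for all of them (Proposition 2.8 and Corollary 2.9).

**Related Work.** Betti matching (Stucki et al., 2023; 2024) and its sparse variant (Berger et al., 2026) apply in 3D, but they compare only homology and require matrix reduction. The supervoxel loss of Grim et al. (2025) addresses connectivity. Sufficient conditions for homotopy equivalence in 3D come from mutual containment of skeletons (Shit et al., 2021) and from deleting simple points (Bertrand, 1995; Hu, 2022). To our knowledge, these have no converse like ours. For example, a set of two voxels can be removable although neither voxel is simple (Passat et al., 2008). In 2D, deletable sets were characterized by Ronse (1986), and the planar converse below is close to his theorem. The use of fundamental groups for 3D images goes back to Kong (1989).

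The closest isotopy criterion is due to Chazal and Cohen-Steiner (2004). It assumes that one surface lies in a given product neighborhood of the other. Like them, and like Amini et al. (2010), we use classical 3-manifold theory, but our test needs no such neighborhood as input.

Several ideas in our proofs are borrowed. The path condition is a combinatorial form of the $(\delta,1)$-connectedness of Quinn (1979). Building small homotopies cell by cell is classical (Smale, 1957). Lemma 2.7 is a combing argument (Epstein et al., 1992), and our algorithm resembles truncated coset enumeration (Todd and Coxeter, 1936).

## 2 Method

Each error region has two sides, one facing the true positives and one facing the true negatives. We test short grid paths to both sides. The main step is to show that these two tests on paths also control the cells of dimensions two and three.

### 2.1 Error regions of digital images

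Let $P$ and $G$ be the binary prediction and ground truth on a $d$-dimensional box of $n$ voxels. Unless stated otherwise, $d\in\{2,3\}$. Distances are measured in the maximum norm, and $D_r(A)$ is the closed $r$-neighborhood of $A$.

We choose units so that voxels are the cubes $5a+[0,5]^d$ with $a\in\mathbb Z^d$. Let $F(P)$ and $F(G)$ be the unions of the foreground voxels, and put
$$X_P=D_1(F(P)),\qquad X_G=D_2(F(G)).$$
These are the thickened foregrounds $F_\epsilon(P)$ and $F_{2\epsilon}(G)$ of Lux et al., with $\epsilon$ equal to a fifth of a voxel. Any smaller $\epsilon$ gives the same configuration up to a coordinatewise homeomorphism. Define
$$\mathrm{TP}=X_P\cap X_G,\quad \mathrm{TN}=\overline{\mathbb R^d\setminus(X_P\cup X_G)},\quad \mathrm{FP}=\overline{X_P\setminus X_G},\quad \mathrm{FN}=\overline{X_G\setminus X_P}.$$
An *error region* $E$ is a component of FP or of FN. Its *sides* are
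$$R^-=E\cap \mathrm{TP},\qquad R^+=E\cap\mathrm{TN}.$$
All these sets are subcomplexes of the unit cubical grid. Vertices, edges and cells always refer to this grid.

**Lemma 2.1.** *Each error region $E$ is a compact connected PL $d$-manifold. Its sides are compact $(d-1)$-manifolds with $\partial E=R^-\cup R^+$ and $R^-\cap R^+=\partial R^-=\partial R^+$. Other regions meet $E$ only in $R^-\cap R^+$. The union of TP with any set of regions is a $d$-manifold, and so is the closure of its complement.*

*Proof.* The cubes forming $X_P$ have lower coordinate bounds $\equiv4$ and upper bounds $\equiv1 \pmod 5$. For $X_G$, the residues are $3$ and $2$.

Let $p\in\partial X_P$, and let $J$ be the set of indices with $p_i\equiv 1$ or $4$. For $i\in J$, put $u_i=\pm(x_i-p_i)$, with the plus sign for residue $4$. Near $p$, the set $X_P$ equals $\{f\ge0\}$, where
$$f(u)=\max_S\min_{i\in S}u_i$$
and $S$ ranges over a nonempty family of nonempty subsets of $J$. Since $f(u+t\mathbf 1)=f(u)+t$, the map $u\mapsto(f(u),\,u\bmod\mathbb R\mathbf 1)$ is a PL homeomorphism. So a change of the coordinates in $J$ makes $X_P$ a half-space near $p$.

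The same holds for $X_G$, using a disjoint set of coordinates. Near a common boundary point, TP, FP, TN and FN are therefore the four quadrants of $\mathbb R^2\times\mathbb R^{d-2}$, in cyclic order. All claims follow from these local models. ∎

We call $E$ a *product* if $(E,R^-)\cong(\Sigma\times[0,1],\Sigma\times 0)$ for a compact $(d-1)$-manifold $\Sigma$. Equivalently, after a change of coordinates over a collar of $\partial\Sigma$,
$$E\cong\{(p,t):p\in\Sigma,\ 0\le t\le h(p)\},\qquad R^-=\{t=0\},\quad R^+=\{t=h(p)\},\tag{1}$$
where $h:\Sigma\to[0,1]$ is continuous and vanishes exactly on $\partial\Sigma$. This condition is symmetric in the two sides.

A *deformation* of $A\subseteq E$ into $R\subseteq E$ is a homotopy $H:A\times[0,1]\to E$ from the inclusion to a map into $R$ that is stationary on $A\cap R$. For $A=E$, it is a deformation retraction. Its *displacement* is $\sup\|H(y,t)-y\|$. It has *speed at most* $\ell$ if $\|H(y,s)-H(y,t)\|\le\ell|s-t|$ for all $y,s,t$. Only continuity is required in $y$.

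### 2.2 Identifying topologically critical points

Fix a region $E$ and a side $R$. A *route* from a vertex $x$ is an edge path in $E$ from $x$ to a vertex of $R$. Its length is its number of edges, and it is *trivial* if the length is zero. We allow three moves:

- **(M1)** insert or delete a backtrack $y,z,y$;
- **(M2)** replace two consecutive sides of a square of $E$ by the other two;
- **(M3)** append or delete a last edge that lies in $R$.

By cellular approximation, two routes are related by moves exactly when they are homotopic as paths from $x$ to $R$. We call them *$m$-equivalent* if they are related by moves through routes of length at most $m$.

Let $k\ge1$ be an integer. A vertex $x$ of $E$ is **$k$-regular** if, for each of the two sides,

- **(R1)** there is a route from $x$ of length at most $k$;
- **(R2)** all routes from $x$ of length at most $k+1$ are $(2k+4)$-equivalent.

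Otherwise, the pair $(x,E)$ is *critical*.

### 2.3 Route loss

We define
$$\mathcal L_k(P,G)=\sum_{(x,E)\text{ critical}}\omega(x,E),$$
with arbitrary positive weights $\omega$. In analogy with the loss $\mathcal L_{CG}$ of Lux et al., one can use the mean score of the predicted class over the misclassified voxels near $x$, or $1$ if there are none. Our guarantees use only positivity of the weights.

### 2.4 Topological guarantees of the route loss

Consider the diagram of inclusions
$$\begin{array}{ccc}X_P\cap X_G&\hookrightarrow&X_P\\ \downarrow&&\downarrow\\ X_G&\hookrightarrow&X_P\cup X_G.\end{array}\tag{2}$$

**Theorem 2.2.** *Let $d\in\{2,3\}$.*

**(a)** *If $\mathcal L_k(P,G)=0$, then every error region is a product, the four sets in (2) are ambient isotopic in $\mathbb R^d$, and each inclusion in (2) admits a deformation retraction of displacement at most $6k+11$. The same holds for the closures of the four complements.*

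**(b)** *Let $k\ge6\ell+3$, and let $x$ be a vertex of a region $E$. If $E\cap D_{k+1}(x)$ has a deformation of speed at most $\ell$ into each side of $E$, then $x$ is $k$-regular. In particular, $\mathcal L_k(P,G)=0$ if every region deformation retracts onto each side with speed at most $\ell$.*

**(c)** *There is a function $\kappa$, independent of the images, with the following property. If every region deformation retracts onto each side with displacement at most $r$, then $\mathcal L_k(P,G)=0$ for all $k\ge\kappa(r)$. Hence $\mathcal L_k(P,G)=0$ for some $k$ if and only if all regions are products.*

**(d)** *For $d=2$, the following are equivalent: $\mathcal L_{CG}(P,G)=0$; $\mathcal L_k(P,G)=0$ for some $k$; all inclusions in (2) induce isomorphisms on homology.*

We use these classical facts about compact, connected, orientable PL 3-manifolds $M$ (see Hempel, 1976).

- *Alexander's theorem.* A PL 2-sphere in $\mathbb R^3$ bounds a ball. Two disjoint nested ones cobound $S^2\times[0,1]$.
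- If $M$ is simply connected, its boundary components are spheres.
- *Loop theorem.* If a connected surface $R\subseteq\partial M$ is not $\pi_1$-injective, then some essential simple curve in the interior of $R$ bounds a properly embedded disk in $M$.
- *A consequence of the sphere theorem.* If $M$ is irreducible (every embedded sphere bounds a ball) and $\partial M\neq\emptyset$, then $\pi_j(M)=0$ for $j\ge2$.
- *Product theorem* (Stallings, 1962; Hempel, 1976, Theorem 10.2). Let $M$ be irreducible, and let $R\subseteq\partial M$ be a compact connected surface other than a disk or sphere. If $\pi_1R\to\pi_1M$ is an isomorphism, then $(M,R)\cong(R\times[0,1],R\times0)$.

We first deform the 1-skeleton $E^{(1)}$ of a region.

**Lemma 2.3.** *Suppose all vertices of $E$ are $k$-regular, and let $R$ be a side. There is a deformation $H$ of $R\cup E^{(1)}$ into $R$ with $H(\sigma\times[0,1])\subseteq D_{2k+4}(\sigma)$ for every vertex or edge $\sigma$. Consequently,*
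$$\text{both sides are nonempty and connected, and both maps }\pi_1R^\pm\to\pi_1E\text{ are onto.}\tag{3}$$

*Proof.* For each vertex $x$, choose a route $p_x$ of length at most $k$, trivial if $x\in R$. Let $H$ move $x$ along $p_x$ and keep $R$ fixed.

Let $e$ be an edge from $x$ to $y$ that does not lie in $R$. By (R2), the routes $e\cdot p_y$ and $p_x$ are $(2k+4)$-equivalent. Each move takes place in an edge or square whose vertices lie on the routes involved, hence inside $D_{2k+4}(x)$. The moves thus give a map of a square into $E\cap D_{2k+4}(x)$ whose sides are $p_x$, $e$, $p_y$ and a path in $R$. This defines $H$ on $e\times[0,1]$.

At time $1$, $H$ retracts the nonempty connected set $R\cup E^{(1)}$ onto $R$. So $R$ is nonempty and connected. A loop based at a vertex of $R$ is homotopic to an edge loop, which $H$ carries into $R$. ∎

**Lemma 2.4.** *Let $d=3$ and assume (3). Let $S$ be a PL sphere in the interior of $E$, or a properly embedded PL disk with $\partial S\subseteq R^-\setminus R^+$. Then $S$ cuts $E$ into two closed pieces, one of which, $W$, misses $R^+$. Moreover, one of the following holds.*

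1. *$W$ is a ball with boundary $S\cup(W\cap R^-)$. The set $W\cap R^-$ is empty if $S$ is a sphere, and is a disk bounded by $\partial S$ if $S$ is a disk.*
2. *$R^-\subseteq W$, and $E\cong S^2\times[0,1]$ with the two boundary spheres as its sides.*

*Proof.* Every loop in $E$ is homotopic into $R^+$, which misses $S$. So no loop crosses $S$ an odd number of times, and $S$ separates $E$ into two pieces. Let $W'$ be the piece containing the connected set $R^+$, and let $W$ be the other.

By van Kampen's theorem, $\pi_1E=\pi_1W*\pi_1W'$. The surjection from $\pi_1R^+$ factors through $\pi_1W'$, so $\pi_1W=1$. Thus all components of $\partial W$ are spheres.

*Case 1: $S$ is a disk.* The curve $\partial S$ splits the connected surface $R^-$ into two connected pieces, one of which is $W\cap R^-$. So $\partial W$ is a single sphere and $W\cap R^-$ is a disk. By Alexander's theorem, $W$ is a ball.

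*Case 2: $S$ is a sphere.* If $W$ misses $R^-$, then $\partial W=S$ and $W$ is a ball. Otherwise $R^-\subseteq W$. Then $R^-$ misses $R^+$, so it is a whole component of $\partial W$, hence a sphere. By (3), $\pi_1E=1$. So $R^+$ is a sphere too, and Alexander's theorem gives alternative 2. ∎

**Lemma 2.5.** *If $d=3$ and (3) holds, or if $d=2$ and both sides are nonempty and connected, then $E$ is a product.*

*Proof.* For $d=2$, the sides are two arcs with common endpoints or two disjoint circles. The planar surface $E$ is then a disk or an annulus, and is a product.

Let $d=3$. If $R^-$ is a disk or a sphere, then $\pi_1E=1$ and $\partial E$ consists of spheres. So $E$ is a ball with two disks as sides, or a shell with two spheres as sides. Both are products.

Otherwise, alternative 2 of Lemma 2.4 never occurs. Thus $E$ is irreducible, and the loop theorem shows that $\pi_1R^-\to\pi_1E$ is injective. By (3), this map is an isomorphism, and the product theorem applies. ∎

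Lemma 2.5 gives no bound on displacement. The next lemma supplies one. It uses short routes to $R^+$ to keep homotopies into $R^-$ small.

**Lemma 2.6.** *Suppose all vertices of $E$ are $k$-regular, and let $K\subseteq E$ be a nonempty subcomplex. For $j\in\{2,3\}$, every map $(B^j,\partial B^j)\to(K,K\cap R^-)$ is homotopic, relative to $\partial B^j$ and inside $E\cap D_{2k+3}(K)$, to a map into $R^-$.*

*Proof.* By (R1), each point $y\in E$ is joined to each side by a path in $E\cap D_{k+1}(y)$.

Choose a regular neighborhood $U\subseteq D_1(K)$ of $K$ in $E$ that meets each side in a regular neighborhood of its intersection with $K$. A derived neighborhood in a fine triangulation of the cubical complex has this property. Let $V$ be the union of $U$ with all components of $\overline{E\setminus U}$ that miss $R^+$. Then $V$ and $V\cap R^-$ are compact manifolds, and
$$\text{every component of }\overline{E\setminus V}\text{ meets }R^+.\tag{4}$$
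A path from an added component to $R^+$ must meet $U$. Hence $V\subseteq D_{k+2}(K)$.

*Case 1: $R^-\subseteq V$.* Every point of $E$ is within $k+1$ of $R^-$, so $E\subseteq D_{2k+3}(K)$. By Lemmas 2.3 and 2.5, $E$ deformation retracts onto $R^-$. This proves the claim.

*Case 2: $R^-\not\subseteq V$.* Since $R^-$ is connected, every component of $V\cap R^-$ has nonempty boundary and is therefore aspherical. We claim that the components of $V$ are aspherical too, and that each component of $V\cap R^-$ is $\pi_1$-injective in $V$.

For $d=2$, this holds because $V$ is a planar surface and $V\cap R^-$ consists of arcs.

For $d=3$, let $S$ be a sphere in the interior of $V$, or a properly embedded disk in $V$ with boundary in the interior of $V\cap R^-$. Let $W\subseteq E$ be the piece given by Lemma 2.4. Each component of $\overline{E\setminus V}$ misses $S$ and, by (4), meets $R^+$. It therefore misses $W$, so $W\subseteq V$. Since $R^-\not\subseteq V$, alternative 1 of Lemma 2.4 holds. Thus a sphere $S$ bounds a ball in $V$, and the boundary of a disk $S$ bounds a disk in $V\cap R^-$. The sphere and loop theorems now give the claim.

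The homotopy exact sequence shows that $\pi_j(V,V\cap R^-)=0$ for $j=2,3$ and every base point. So the required homotopy exists inside $V$. ∎

**Proof of Theorem 2.2(a).** All regions are products by Lemmas 2.3 and 2.5.

*Deformation retractions.* Fix a region $E$, and start with the deformation $H$ of Lemma 2.3 for $R^-$. Put
$$\rho_1=2k+4,\qquad \rho_j=\rho_{j-1}+2k+3.$$
For $j=2,\dots,d$, we extend $H$ over each $j$-cell $\sigma\not\subseteq R^-$ so that $H(\sigma\times[0,1])\subseteq D_{\rho_j}(\sigma)$.

The map $H$ is already prescribed on the $j$-disk $(\sigma\times0)\cup(\partial\sigma\times[0,1])$. It sends this disk into $K=E\cap D_{\rho_{j-1}}(\sigma)$ and its boundary into $R^-$. The homotopy of Lemma 2.6 gives an extension over $\sigma\times[0,1]$, with image in $D_{\rho_j}(\sigma)$, that sends $\sigma\times1$ into $R^-$. We obtain a deformation retraction of $E$ onto $R^-$ with displacement at most $\rho_3+1=6k+11$.

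For each inclusion in (2), the larger set is the smaller one together with either all FP regions or all FN regions. These regions are pairwise disjoint, and each meets the smaller set exactly in its side $R^-$. Their deformation retractions therefore extend by the identity. Exchanging $R^-$ and $R^+$ gives the statement for the complements.

*Isotopy.* Let $M$ be the union of TP with some regions, and let $E$ be a further region. Let $N$ be the closure of the complement of $M\cup E$. By Lemma 2.1, $M$ and $N$ are manifolds with $M\cap E=R^-$ and $N\cap E=R^+$. Using collars of $\partial M$ in $M$ and of $\partial N$ in $N$, extend the coordinates (1) to an embedding of
$$\Lambda=\{(p,t):-h(p)\le t\le2h(p)\}$$
in $\mathbb R^d$. In these coordinates, $M\cap\Lambda=\{t\le0\}$ and $(M\cup E)\cap\Lambda=\{t\le h(p)\}$.

For $s\in[0,1]$, map each segment $[-h(p),2h(p)]$ to itself by fixing its ends, sending $0$ to $s\,h(p)$, and interpolating linearly. This isotopy is the identity outside $\{-h(p)<t<2h(p)\}$, which is open in $\mathbb R^d$ by invariance of domain. It thus extends by the identity to an ambient isotopy carrying $M$ onto $M\cup E$.

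Adding regions one at a time shows that all four sets are ambient isotopic to TP. The same isotopies apply to the closures of their complements. ∎

For the converse statements, it suffices to choose routes that are compatible along edges.

**Lemma 2.7.** *Fix a side $R$ and a vertex $x$ of $E$. Suppose each vertex $y$ of $E\cap D_{k+1}(x)$ has a route $p_y$ of length at most $k$, trivial if $y\in R$. Suppose also that $p_y$ and $e\cdot p_{y'}$ are $(k+4)$-equivalent for every edge $e$ from $y$ to $y'$ in $E\cap D_{k+1}(x)$. Then $x$ satisfies (R1) and (R2) for $R$.*

*Proof.* The route $p_x$ gives (R1). For a route $x=x_0,\dots,x_j$ with $j\le k+1$, put $\gamma_i=(x_0,\dots,x_i)\cdot p_{x_i}$. Then $\gamma_0=p_x$, and $\gamma_j$ is the given route. For $i<j$, the routes $\gamma_i$ and $\gamma_{i+1}$ are $(i+k+4)$-equivalent. Since $i\le k$, (R2) follows. ∎

**Proof of Theorem 2.2(b).** We begin with two observations.

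(i) Let $v(z)$ be a nearest integer point to $z$, with ties broken by a fixed rule. If $\|z-z'\|<1/2$, then $\|z-v(z')\|<1$. So $v(z')$ is a vertex of the smallest cell containing $z$. That cell lies in every subcomplex containing $z$.

(ii) Two edge paths in one cell with the same endpoints are related by (M1) and (M2) without exceeding the larger of their lengths. Indeed, such a path is a word in the coordinate directions. The moves swap adjacent distinct letters and cancel adjacent equal letters. Both words therefore reduce to the same sorted word.

Let $H$ be the given deformation into a side $R$. Put $N=\lfloor2\ell\rfloor+1$, so that $\ell/N<1/2$ and $3N\le k$. For $z\in E\cap D_{k+1}(x)$, write $z_i=H(z,i/N)$. Join $v(z_0),\dots,v(z_N)$ in order by shortest grid paths. By (i), each of these $N$ pieces lies in a cell of $E$ and has length at most $3$, and $v(z_N)\in R$. This gives a route $p_z$ from $v(z)$ of length at most $k$. It is trivial if $z$ is a vertex of $R$.

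Let $e$ be an edge from $y$ to $y'$ in $E\cap D_{k+1}(x)$. For $z\in e$, let $q_z$ go from $y$ to $v(z)$ in at most one step and then follow $p_z$. Thus $q_y=p_y$ and $q_{y'}=e\cdot p_{y'}$. By uniform continuity and Lemma 2.7, it is enough to show that $q_z$ and $q_{z'}$ are $(k+4)$-equivalent whenever $z,z'\in e$ satisfy
$$\|z_i-z_i'\|<\tfrac12-\ell/N\quad\text{for all }i.$$

By (i), the vertices $v(z_i),v(z_{i+1}),v(z_i'),v(z_{i+1}')$ then lie in one cell of $E$. Also, $v(z_N)$ and $v(z_N')$ lie in one cell of $R$. For $i=N,\dots,0$, consider the route
$$y\to v(z_0)\to\dots\to v(z_i)\to v(z_i')\to\dots\to v(z_N'),$$
which switches from $q_z$ to $q_{z'}$ along a shortest path.

For $i=N$, this route arises from $q_z$ by (M3). Routes for consecutive values of $i$ differ within one cell, so (ii) applies. For $i=0$, the route reduces to $q_{z'}$ inside $e$. All lengths are at most $1+3(N+1)\le k+4$. ∎

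**Proof of Theorem 2.2(c).** We may take $r$ to be an integer. Let $H$ retract $E$ onto a side $R$ with displacement at most $r$. The track of a vertex $y$ joins it to $R$ in the subcomplex $E\cap D_r(y)$. This subcomplex therefore contains a route $p_y$ of length less than $(2r+1)^d$, which we take to be trivial if $y\in R$.

Let $\gamma$ be any path from $y$ to $R$ in $E\cap D_{r+1}(y)$. Follow $\gamma$ up to time $s$, and then follow the track of $\gamma(s)$. As $s$ varies, these paths form a homotopy between the track of $y$ and $\gamma$, inside $Q=D_{2r+1}(y)$. Hence, for each edge $e$ from $y$ to $y'$, the routes $p_y$ and $e\cdot p_{y'}$ are related by moves within the pair $(E\cap Q,R\cap Q)$.

Up to translation, there are only finitely many pairs of subcomplexes of $Q$. Each has only finitely many pairs of routes of length at most $(2r+1)^d$. For every such pair of routes that is related by moves, fix one sequence of moves. Let $\kappa(r)\ge(2r+1)^d$ bound all lengths in these sequences. Lemma 2.7 then applies for every $k\ge\kappa(r)$.

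A product deformation retracts onto both sides, with finite displacement by compactness. Together with (a), this proves the last assertion. ∎

**Proof of Theorem 2.2(d).** By (c), the second condition says that all regions are products. We compare the other two conditions with this one.

By definition, $\mathcal L_{CG}=0$ means that each region meets exactly one component of TP and exactly one component of TN. Products have this property, since their sides are nonempty and connected.

Conversely, suppose $E$ has this property. We argue as Lux et al. do. The boundary circles of $E$ bound disjoint complementary disks in $S^2$, and each neighbor lies in one of these disks. So each side is nonempty and lies on a single circle. If the two circles differ, the sides are these circles. If they coincide, that circle consists of alternating arcs of $R^-$ and $R^+$. Two arcs of each kind would give disjoint paths through the interiors of the two neighbors, with interlaced endpoints on the boundary of the complementary disk. This is impossible. Both sides are thus connected, and Lemma 2.5 shows that $E$ is a product.

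If all regions are products, the inclusions in (2) are homotopy equivalences. Conversely, suppose they induce homology isomorphisms. By excision, $H_*(E,R^-)$ is a summand of $H_*(X_P,\mathrm{TP})$ or $H_*(X_G,\mathrm{TP})$, so it vanishes. Lefschetz duality (Hatcher, 2002, Theorem 3.43) gives $H_*(E,R^+)=0$. Both sides are therefore nonempty and connected, and Lemma 2.5 applies again. ∎

In particular, $\mathcal L_k=0$ implies that the Betti matching error and the DIU metric of Lux et al. vanish for the thickened foregrounds, in 3D as well as in 2D.

### 2.5 Computational Complexity

The test does not require listing routes. For a region and a side $R$, let $S_j(x)$ be the set of $j$-equivalence classes of routes from $x$ of length at most $j$. Let $w$ be the maximum of $1$ and all sizes $|S_j(x)|$ with $j\le2k+4$. Counting edge paths gives $w\le7^{2k+4}$, independently of $n$.

**Proposition 2.8.** *All critical pairs can be found in time $O(kwn)$. For fixed $k$, this is $O(n)$.*

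*Proof.* The grid has $O(n)$ cells, and the regions and their sides can be found in linear time. We compute the sets $S_j(x)$ in rounds $j=0,\dots,2k+4$.

Let $T_j(x)$ consist of the trivial route, if $x\in R$, and of all pairs $(e,c)$, where $e$ is an edge of $E$ from $x$ to some $y$ and $c\in S_{j-1}(y)$. Sets with negative index are empty. Then $S_j(x)$ is a quotient of $T_j(x)$.

Moves acting after the first edge are already accounted for in the sets $S_{j-1}(y)$. The remaining moves are:

- a backtrack at $x$, giving one identification for each edge at $x$ and each element of $T_{j-2}(x)$;
- a square move at $x$, giving one identification for each square at $x$ and each element of $S_{j-2}(z)$, where $z$ is the opposite corner;
- for $j\ge1$, appending an edge of $R$ to the trivial route.

We store the natural maps $T_i\to S_i$, $S_{i-1}\to S_i$ and $T_{i-1}\to T_i$ as we proceed. Both ends of each identification can then be looked up in constant time. So $S_j(x)$ is the set of connected components of a graph with $O(w)$ nodes and edges, and each round takes time $O(wn)$.

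Finally, (R1) and (R2) hold exactly when $S_k(x)\ne\emptyset$ and the image of $S_{k+1}(x)$ in $S_{2k+4}(x)$ is a single element. ∎

### 2.6 Adaptability

**All thresholds.** Let $P_t$ consist of the voxels with score at least $t$.

**Corollary 2.9.** *In total time $2^{O(k)}n$, one can find, for each grid vertex and each of the types FP and FN, the exact set of thresholds at which the vertex is critical in a region of that type.*

*Proof.* The test at $x$ uses only cells in $D_{2k+4}(x)$. Their membership in TP, TN, FP and FN depends only on the $O(k^d)$ voxels meeting $D_{2k+7}(x)$. No global labeling is needed, because a path in FP or FN stays in its component. As $t$ varies, this window takes $O(k^d)$ different binary values. We sort its scores and test each value in time $2^{O(k)}$. ∎

With unit weights, this evaluates $\int_a^b\mathcal L_k(P_t,G)\,dt$ exactly in linear time. Since $P_t$ is piecewise constant and left-continuous in $t$, the integral vanishes exactly when $\mathcal L_k(P_t,G)=0$ for all $t\in(a,b]$. Theorem 2.2(a) then holds at each of these thresholds.

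**Wide regions.** A region of any size is a product if its sides are both nonempty and connected ($d=2$), or are two disks or two spheres ($d=3$). Component counts and Euler characteristics detect this in linear time. Omitting such regions from the loss preserves Theorem 2.2(a), apart from the displacement bound. In 2D, the regions still penalized are then exactly the critical nodes of Lux et al., for every $k$.

**Higher dimensions.** A weaker, nonconstructive statement holds in every dimension. Fix an integer $r\ge1$. Call a grid vertex $x$ *unobstructed* if the following holds for $Y\in\{X_P,X_G\}$ and all integers $1\le s\le(d+1)(r+1)$: the set $Y\cap D_s(x)$ has a deformation into TP within $Y\cap D_{s+r}(x)$.

**Proposition 2.10.** *Let $d$ be arbitrary. If the inclusions in (2) admit deformation retractions of displacement at most $r$, all vertices are unobstructed. If all vertices are unobstructed, the inclusions admit deformation retractions of displacement at most $(d+1)(r+1)+1$. For fixed $d$ and $r$, the condition is decidable in time $O(n)$.*

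*Proof.* The first claim follows by restriction.

For the second, put $\rho_j=(j+1)(r+1)$. We deform $Y$ into TP cell by cell, keeping each $j$-cell $\sigma$ within $D_{\rho_j}(\sigma)$. Suppose $\sigma\not\subseteq\mathrm{TP}$, and let $x$ be one of its vertices. The disk $(\sigma\times0)\cup(\partial\sigma\times[0,1])$ is already mapped into $Y\cap D_{\rho_{j-1}+1}(x)$, with boundary in TP. The assumed deformation extends this map over $\sigma\times[0,1]$ within $D_{\rho_j}(x)$.

The resulting deformation of $X_P$ extends by the identity on $X_G$, and vice versa. This gives all four deformation retractions.

The condition at $x$ depends on a window of bounded size, so a finite table decides it. ∎

We do not claim that this table can be computed from $d$ and $r$.

## 3 Examples

**A perfect prediction.** If $P=G$, the error regions form the shell $\{1\le\operatorname{dist}(\cdot,F(G))\le2\}$. For $a,b\in[1,2]$, let $\theta_{a,b}$ be the homeomorphism of $\mathbb R$ that fixes $\frac52\mathbb Z$, sends $5m\pm a$ to $5m\pm b$, and is linear in between. Applied to every coordinate, it carries distance level $a$ to distance level $b$. For a point on level $a$, let $b$ vary linearly from $a$ to $1$ or to $2$. This retracts the shell onto either side with speed at most $1$. Hence $\mathcal L_k(G,G)=0$ for every $G$ and all $k\ge9$.

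**An error invisible to homology.** Let $P$ be a large cube with a trefoil-knotted tunnel. Let $G$ be a ring running along a meridian of the tunnel, with $X_G$ in the interior of $X_P$. There is one error region, and each of its sides is a torus. The neighbor rule of Lux et al. therefore accepts it. The inclusion $X_G\subseteq X_P$ is a homology isomorphism, so DIU and the Betti matching error vanish too. However, $\pi_1X_G=\mathbb Z$, while $\pi_1X_P$ is the nonabelian trefoil group. By Theorem 2.2(a), $\mathcal L_k(P,G)>0$ for every $k$.

**A local rule needs a scale.** In the same example, changing any one of the three crossings unknots the tunnel. The error region then becomes the exterior of a Hopf link, which is a product. Given a window size, place the crossings so far apart that every window misses at least one of the three modifications. Every window of the knotted pair then also occurs in a pair whose only region is a product. So no rule that flags points from windows of a fixed size can both accept all products and guarantee homotopy equivalence.

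## 4 Conclusion

Uniqueness of short routes to both sides of an error region extends the Topograph guarantee to 3D. It also yields ambient isotopy and a linear bound on the displacement of the deformation retractions. The condition has a quantitative converse, and its locality gives linear running time at all thresholds for each fixed scale.

**Limitations and future work.** Our results are theoretical, and we report no training experiments. The worst-case bound on $w$ is exponential in $k$, which is measured in fifths of a voxel, so the practical cost remains to be determined. The displacement bound concerns the deformation retractions, and we do not prove one for the isotopy. Finally, in 3D the route loss characterizes product regions, which is a stronger requirement than homotopy equivalence in (2). If $G$ is a knotted rod spanning a solid cube $P$, all four sets are balls, but the knotted error region is penalized.
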